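# The Critical Exponent of $\ell_q$-minimization and the Number of Measurements Needed Beyond $2s$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exponents $0<q\le 1$ for which $\ell_q$-minimization recovers all $s$-sparse vectors from a given real matrix. Although the problem is nonconvex, its null space property needs to be checked only on the finitely many null vectors of minimal support. We then show that, apart from two degenerate cases and up to an absolute constant, an $m\times N$ matrix with this property exists if and only if $m-2s+1\gtrsim q\,s\ln(eN/s)$. With $2s$ measurements, the best exponent therefore has order $1/(s\ln(N/s))$. Gaussian matrices attain it, while the classical Vandermonde matrices miss it by a factor $s$.

## 1 Introduction

Let $A$ be a real $m\times N$ matrix with $m<N$, and let $0<q\le1$. We are concerned with the recovery of a sparse vector $x\in\mathbb R^N$ from $y=Ax$ through the program

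$$\underset{z\in\mathbb R^N}{\text{minimize}}\ \|z\|_q\qquad\text{subject to}\quad Az=y.\tag{$\mathrm P_q$}$$

Call $A$ *$(s,q)$-exact* if every $s$-sparse $x$ is the unique solution. Write $v_1^*\ge v_2^*\ge\cdots$ for the ordered moduli of the entries of a vector $v$. It is well known, see [11], that exactness is equivalent to the null space property

$$\sum_{i\le s}(v_i^*)^q<\sum_{i>s}(v_i^*)^q\qquad\text{for all }v\in\ker A\setminus\{0\},\tag{1}$$

and that it persists when $q$ decreases. By (1), every nonzero null vector has more than $2s$ nonzero entries. The *surplus*

$$r:=m-2s+1$$

of an exact matrix is thus at least one.

Let $\alpha_k,\beta_k$ be the extreme values of $\|Az\|_2$ over $k$-sparse unit vectors, and let $\gamma_k:=\beta_k^2/\alpha_k^2$. Foucart and Lai [9, Theorem 2.1] proved that $A$ is $(s,q)$-exact if

$$\gamma_{2t}-1<4(\sqrt2-1)(t/s)^{1/q-1/2}\qquad\text{for some integer }t\ge s.\tag{2}$$

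They deduced that $\gamma_{2s+2}<\infty$ gives exactness once $q$ is small enough. Sun [16] showed that $\gamma_{2s}<\infty$ suffices, so $2s$ measurements are enough for some $q>0$. We ask how small $q$ really has to be, first for a given matrix and then for the best matrix of a given size.

For a given matrix, restricted isometry constants provide only sufficient conditions, whose limits were explored by Davies and Gribonval [7]. Qualitative properties of (1) as a function of $q$ were studied in [5].

For the number of measurements, Chartrand and Staneva [4] showed that Gaussian matrices are exact when $m\ge C_1s+C_2\,qs\ln(N/s)$, with $C_1$ much larger than $2$. Conversely, Foucart, Pajor, Rauhut, and Ullrich [10, Section 2] proved that every $(2k,q)$-exact matrix satisfies

$$m\ge\frac{qk}{\ln 9}\,\ln\frac{N}{4k}.\tag{3}$$

For $q=1$, see also [12]. These results determine the order of $m$, but not that of $m-2s$. When $m=2s$, the first does not apply and the second gives only $q\lesssim1/\ln(N/s)$. Bounds on Gaussian thresholds for proportional dimensions appear in [3, 15, 17]. Those of Stojnic [15] reach $s/m=1/2$ in the limit $q\to0$.

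The paper is organized as follows. Section 2 states the two main results: a formula for the critical exponent of any matrix, and the order of the smallest possible surplus. The formula follows from a decomposition of null vectors proved in Section 3, which we have not found in the literature for $q<1$. Section 4 applies it to Gaussian matrices. Section 5 proves that no matrix does better, which improves the bound on $q$ given by (3) by a factor of order $s$ when $m=2s$. Section 6 works out examples. All results concern real scalars and global minimizers, and the absolute constants are not optimized.

## 2 Exact recovery via circuits

A *circuit* of $A$ is a nonzero null vector whose support is minimal for inclusion. It has at most $m+1$ nonzero entries and is determined by its support up to a scalar. Up to scalars, there are therefore finitely many circuits.

For a circuit $c$ with $\|c\|_0>2s$, consider the equation

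$$\sum_{i\le s}(c_i^*)^q=\sum_{i>s}(c_i^*)^q.\tag{4}$$

After division by $(c_s^*)^q$, the right side minus the left side tends to $\|c\|_0-2s>0$ as $q\to0$, and it is either constant or strictly decreasing in $q$. Let $q_s(c)$ be the unique positive root of (4), or $+\infty$ if there is none. Set $q_s(c):=0$ if $\|c\|_0\le2s$.

**Theorem 2.1** *Given $0<q\le1$, the matrix $A$ is $(s,q)$-exact if and only if its circuits satisfy the inequality in (1), that is, if and only if*

$$q<q_s(A):=\min\{q_s(c):\ c\text{ is a circuit of }A\}.$$

Two consequences are immediate. The first is that exactness is a local property.

**Corollary 2.1** *The matrix $A$ is $(s,q)$-exact if and only if all its $m\times(m+1)$ submatrices are.*

The second involves the smallest support size $\sigma$ of a circuit and the largest ratio $\kappa$ between the moduli of two nonzero entries of one circuit. The number $\kappa$ is known in linear programming as the circuit imbalance [8].

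**Corollary 2.2** *The matrix $A$ is $(s,q)$-exact whenever $\kappa^q<(\sigma-s)/s$.*

We turn to the best matrices of a given size.

**Theorem 2.2** *There is an absolute constant $C$ such that the following hold for $s\ge2$, $2s\le m\le N-2$, and $0<q\le1$.*

*(i) If $m-2s+1\ge C\,qs\ln(eN/s)$, then an $m\times N$ matrix with independent standard Gaussian entries is $(s,q)$-exact with probability at least $1-e^{-m/C}$.*

*(ii) If some $m\times N$ matrix is $(s,q)$-exact, then $m-2s+1\ge C^{-1}qs\ln(eN/s)$.*

Neither $s\ge2$ nor $m\le N-2$ can be dropped from (ii). A $2\times N$ matrix with pairwise nonparallel unit columns is $(1,1)$-exact. An $(N-1)\times N$ matrix whose null space is spanned by $(1,\dots,1)$ is $(s,1)$-exact whenever $2s<N$.

With the latter example, Theorem 2.2 gives the following statement, where $\asymp$ denotes equality up to absolute constant factors.

**Corollary 2.3** *For $s\ge2$, $N>2s$, and $0<q\le1$, the least number $m$ of rows of an $(s,q)$-exact matrix with $N$ columns satisfies*

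$$m-2s+1\asymp\min\{N-2s,\ 1+qs\ln(eN/s)\}.$$

*If $N\ge2s+2$, the supremum of the exponents $q\le 1$ for which some $2s\times N$ matrix is $(s,q)$-exact is $\asymp1/(s\ln(eN/s))$.*

We comment on the proofs. For $q=1$, Theorem 2.1 is classical, because every null vector is a sum of circuits without cancellation of signs [14]. For $q<1$ that argument fails, since the $q$-th powers no longer add up. The familiar fact that $(\mathrm P_q)$ has an $m$-sparse minimizer does not suffice either. It reduces (1) to null vectors with $m+s$ nonzero entries, and these still form a continuum of directions.

Theorem 2.2 rests on the observation that, when $r$ is much smaller than $s$, a vector with $2s+r$ nonzero entries satisfies (1) only if the $q$-th powers of their moduli are nearly equal on average. For (i), we check this for all circuits of a Gaussian matrix. For (ii), we show that every matrix has a null vector of nearly minimal support whose entries are far from equal.

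## 3 Decomposition of null vectors

Theorem 2.1 is a consequence of the following result.

**Theorem 3.1** *Let $0<q\le1$.*

*(a) For any real numbers $\lambda_1,\dots,\lambda_N$, the minimum of $\sum_i\lambda_i|v_i|^q/\|v\|_q^q$ over $\ker A\setminus\{0\}$ is attained at a circuit.*

*(b) For every nonzero $v\in\ker A$, there are circuits $c^1,\dots,c^n$ such that*

$$|v_i|^q=|c^1_i|^q+\cdots+|c^n_i|^q,\qquad i=1,\dots,N.\tag{5}$$

**Proof.** *Step 1: Part (a) for $q<1$.* The minimum exists by compactness. Subtracting it from every $\lambda_i$, we may assume that it is zero. Then $\Phi(v):=\sum_i\lambda_i|v_i|^q$ is nonnegative on $\ker A$.

Among the nonzero null vectors with $\Phi(v)=0$, choose one whose support $S$ is smallest. If it is not a circuit, there is a nonzero null vector $u$ whose support is strictly contained in $S$. The function

$$h(t):=\Phi(u+tv)=\sum_{i\in S}\lambda_i|v_i|^q\,|t+u_i/v_i|^q$$

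is continuous and nonnegative. For a fixed real $a$ and $R\to\infty$, we have

$$\int_{-R}^R|t+a|^q\,dt=\frac{(R+a)^{1+q}+(R-a)^{1+q}}{1+q}=\frac{2R^{1+q}}{1+q}+O(R^{q-1}).$$

Since $\Phi(v)=0$, the leading terms cancel, and $\int_{-R}^Rh=O(R^{q-1})\to0$. Hence $h$ vanishes identically. In particular $\Phi(u)=h(0)=0$, contrary to the choice of $v$.

*Step 2: Part (a) for $q=1$.* For a fixed $v$ and each $q<1$, the quotient at $v$ is at least its minimum over the finitely many circuits. Now let $q\to1$.

*Step 3: Part (b).* The convex cone generated by the vectors $(|c_i|^q)_i$, with $c$ a circuit, is finitely generated and hence closed. If it did not contain $(|v_i|^q)_i$, a separating vector $\lambda$ would contradict (a). The nonnegative coefficients can be absorbed by rescaling the circuits. ■

The integral computation in Step 1 corresponds, after an inversion of the line, to the classical fact that $|t|^q$ is harmonic away from the origin for the fractional Laplacian of order $1+q$.

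To derive Theorem 2.1, suppose that every circuit satisfies $\|c_S\|_q^q<\|c_{\overline S}\|_q^q$ for all $|S|\le s$. Summing over the circuits in (5) gives the same inequality for $v$, which is (1). The converse is clear.

**Remark.** The same summation shows that the best constant $\rho$ in $\|v_S\|_q^q\le\rho\|v_{\overline S}\|_q^q$ is attained at a circuit. Circuits therefore also determine the best constant in [9, Lemma 4.2]. When $\rho<1$, the proof given there yields

$$\|z-x\|_q^q\le\frac{1+\rho}{1-\rho}\big[\|z\|_q^q-\|x\|_q^q\big]\qquad\text{if }\|x\|_0\le s\text{ and }Az=Ax.$$

Equality holds for $x=-c_S$ and $z=c_{\overline S}$ when $c$ and $S$ are extremal.

## 4 A sufficient number of measurements

This section proves Theorem 2.2(i). We first record a standard Gaussian estimate, which is used again in Section 5.

**Lemma 4.1** *Let $G$ be a $p\times N$ standard Gaussian matrix, let $1\le k\le\min\{p/2,N\}$, and set $\Delta:=(eN/k)^{k/p}$. With probability at least $1-2e^{-p}$, the matrix $G$ satisfies $\beta_k/\alpha_k\le(9\Delta)^4$.*

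**Proof.** There are at most $\Delta^p$ supports of size $k$. On each, the operator norm exceeds $\sqrt p+\sqrt k+t$ with probability at most $e^{-t^2/2}$. Taking $t^2=2p(1+\ln\Delta)$ gives $\beta_k\le5\Delta\sqrt p$ outside an event of probability $e^{-p}$.

Set $\eta:=(30e^3\Delta^3)^{-1}$, and take an $\eta/(10\Delta)$-net of the unit sphere of each support. Together these nets have at most $\Delta^p(30\Delta/\eta)^{p/2}$ points. A fixed unit vector satisfies $\|Gz\|_2\le\eta\sqrt p$ with probability at most $(e\eta^2)^{p/2}$. Thus no net point does so, outside an event of probability $e^{-p}$. It follows that $\alpha_k\ge\eta\sqrt p/2$, and $\beta_k/\alpha_k\le300e^3\Delta^4\le(9\Delta)^4$. ■

The next proposition covers small surplus, including $m=2s$.

**Proposition 4.1** *Let $2s\le m<N$ and $n:=m+1$. If*

$$r\ge2qn\ln(30N/n),\tag{6}$$

*then an $m\times N$ standard Gaussian matrix is $(s,q)$-exact with probability at least $1-e^{-n}$.*

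**Proof.** Almost surely, every circuit has exactly $n$ nonzero entries. By rotation invariance, the line of circuits with a given support is distributed as the line spanned by a standard Gaussian vector $g\in\mathbb R^n$.

Set $\xi(t):=\max\{t-1,\ln(1/t)\}$, so that $|t^q-1|\le q\,\xi(t)$ for $t>0$. Since $n-2s=r$, we have

$$\sum_{i\le s}(g_i^*)^q-\sum_{i>s}(g_i^*)^q\le\sum_{i=1}^n\big||g_i|^q-1\big|-r\le q\sum_{i=1}^n\xi(|g_i|)-r.$$

Moreover, $\mathbb E\,e^{\xi(|g_1|)/2}\le\mathbb E|g_1|^{-1/2}+\mathbb E\,e^{|g_1|/2}\le4$. By Markov's inequality, some circuit violates (1) with probability at most

$$\binom Nn4^ne^{-r/(2q)}\le(4eN/n)^ne^{-r/(2q)}\le e^{-n}.$$

Theorem 2.1 completes the proof. ■

**Proof of Theorem 2.2(i).** We take $C\ge100$ and distinguish three cases.

If $m\le8s$, then $n\le9s$ and $\ln(30N/n)\le3\ln(eN/s)$. Hence (6) holds and Proposition 4.1 applies.

If $m>8s$ and $q\le1/50$, apply Lemma 4.1 with $p=m$ and $k=4s$. Since $m\ge r$, we have $\ln\Delta\le4/(Cq)$. With probability at least $1-2e^{-m}$,

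$$\ln\gamma_{4s}\le8\ln9+\frac{32}{Cq}\le\Big(\frac1q-\frac12\Big)\ln2.$$

Thus (2) holds with $t=2s$.

If $q>1/50$, then $m\ge(C/50)\,s\ln(eN/s)$. For $C$ large, the usual restricted isometry estimate [1] gives $\gamma_{2s}\le2$ with probability at least $1-e^{-m/C}$. Thus (2) holds with $t=s$. ■

## 5 A necessary number of measurements

This section proves Theorem 2.2(ii). Throughout, $A$ is an $(s,q)$-exact $m\times N$ matrix with surplus $r$. The letter $C$ denotes absolute constants that may change from line to line.

Exactness enters through the following inequality. Let $v\in\ker A$, let $|I|\ge2s$, and let $\mu$ be the $s$-th largest of the numbers $|v_i|^q$, $i\in I$. Then

$$\sum_{i\in I}\big||v_i|^q-\mu\big|\le(|I|-2s)\,\mu+\|v_{\overline I}\|_q^q.\tag{7}$$

Indeed, if $S$ indexes the $s$ largest entries in $I$, the left side equals $(|I|-2s)\mu+\|v_S\|_q^q-\|v_{I\setminus S}\|_q^q$, and (1) applies.

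We begin with a bound that uses only $m+2$ columns. For $q=1$, a sharp result of this kind is due to McMullen and Shephard [13].

**Lemma 5.1** *If $m\le N-2$, then $r\ge qm/2200$.*

**Proof.** Fix a set $I$ of $n:=m+2$ indices and a plane $U$ of null vectors supported on $I$. Normalize the nonzero vectors of $U$ by $v_s^*=1$. Call $i\in I$ *regular* for such a vector if $0.9\le|v_i|\le1.1$.

An irregular index contributes at least $q/11$ to the left side of (7). There are therefore at most $11(r+1)/q\le22r/q$ of them. If the lemma fails, this number is less than $n/100$.

Let $\psi$ be the nearest-point projection onto $[-1,1]$, and fix a normalized $v\in U$. The function $v'\mapsto\sum_i\psi(v_i)\psi(v_i')$ is continuous and odd on the closed curve of normalized vectors, so it vanishes at some $v'$. At least $0.98n$ indices are regular for both $v$ and $v'$, and their terms have moduli in $[0.81,1]$. The remaining terms have moduli at most one. Consequently, the signs agree on at least $n/3$ jointly regular indices and disagree on at least $n/3$ of them.

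The vector $v+v'$ thus has at least $n/3$ entries in $I$ of modulus at least $1.8$, and at least $n/3$ of modulus at most $0.2$. After normalization, one of these two groups is entirely irregular, a contradiction. ■

The logarithmic factor requires more work. A packing argument provides a null vector with many large entries and up to $m$ small ones, but its support is too big for (7) to be useful. We must remove entries while preserving the difference in size. Lemma 5.2 makes the unwanted entries very small, and Lemma 5.3 turns almost all of them into zeros.

The first lemma applies the interpolation formula of Chung and Yao [6] to randomly perturbed coordinate hyperplanes.

**Lemma 5.2** *Let $U\subset\mathbb R^N$ have dimension $t$, with $2\le t\le m$. Let $Y$ be a set of $m$ indices, and let $P$ be a homogeneous polynomial on $U$ of degree $d:=m-t+1$. Given $w\in U$ and $\tau>0$, there exist $Z\subset Y$ and $v\in U$ such that*

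$$|Z|=t-1,\qquad\|v\|_2=\sqrt m,\qquad\|v_Z\|_2\le4\tau\sqrt m,$$

*and*

$$|P(w)|\prod_{i\in Y\setminus Z}\max\{|v_i|,\tau\}\le C^m\,|P(v)|\Big(\frac{\|w_Y\|_1}{m}+\frac{4\tau\|w\|_2}{\sqrt m}\Big)^d.\tag{8}$$

**Proof.** Let $g_i$, $i\in Y$, be independent standard Gaussian vectors in $U$. Define linear forms on $U$ by

$$\ell_i(u):=u_i+\tau\langle g_i,u\rangle/\sqrt m.$$

Almost surely, any $t$ of them are linearly independent. For each $Z\subset Y$ of size $t-1$, let $v^Z\in U$ be a vector of norm $\sqrt m$ annihilated by the $\ell_i$, $i\in Z$, chosen as a function of these forms only.

The polynomial $\prod_{i\in Y\setminus Z}\ell_i$ is nonzero at $v^Z$ and vanishes at $v^{Z'}$ for $Z'\ne Z$. There are $\binom m{t-1}$ such polynomials, which is the dimension of the space of homogeneous polynomials of degree $d$ on $U$. They form a basis, and hence

$$P(w)=\sum_ZP(v^Z)\prod_{i\in Y\setminus Z}\frac{\ell_i(w)}{\ell_i(v^Z)}.\tag{9}$$

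Given the $g_i$ with $i\in Z$, the numbers $\ell_i(v^Z)$, $i\in Y\setminus Z$, are independent Gaussians with means $v_i^Z$ and variance $\tau^2$. For a standard Gaussian variable $g$, the expectation of $(\max\{|a|,\tau\}/|a+\tau g|)^{1/2}$ is bounded uniformly in $a$ and $\tau$. There are at most $2^m$ sets $Z$. By Markov's inequality, with probability at least $3/4$,

$$\prod_{i\in Y\setminus Z}\max\{|v_i^Z|,\tau\}\le C^m\prod_{i\in Y\setminus Z}|\ell_i(v^Z)|\qquad\text{for all }Z.\tag{10}$$

The map $u\mapsto(\langle g_i,u\rangle)_{i\in Y}$ has expected operator norm at most $2\sqrt m$. Its norm is thus at most $4\sqrt m$ with probability at least $1/2$.

Fix an outcome for which both events occur. Then $\|(v^Z)_Z\|_2\le4\tau\sqrt m$ for all $Z$. The mean $\theta$ of the numbers $|\ell_i(w)|$, $i\in Y$, is at most the expression in parentheses in (8). Maclaurin's inequality gives

$$\sum_Z\prod_{i\in Y\setminus Z}|\ell_i(w)|\le\binom md\theta^d\le2^m\theta^d.$$

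Choose $Z$ to maximize $|P(v^Z)|/\prod_{i\in Y\setminus Z}|\ell_i(v^Z)|$. Then (9) and (10) yield (8) with $v=v^Z$. ■

The second lemma uses repeated rounding to a vertex, in the spirit of Beck and Fiala [2].

**Lemma 5.3** *Let $I$ and $Z$ be disjoint sets with $|I|=m+1$ and $|Z|\le m$. For every null vector $v$ supported on $I\cup Z$, there is a null vector $v'$ supported on $I\cup Z'$, where $Z'\subset Z$ and $|Z'|\le100r$, such that*

$$\|v-v'\|_2\le16^{1/q}(m/r)^3\,\|v_Z\|_2.$$

**Proof.** We may assume that $n:=|Z|>100r$ and $v_Z\ne0$. Let $U$ be the space of null vectors supported on $I\cup Z$, whose dimension exceeds $n$. Set $K:=16^{1/q}\sqrt{(m+1)/n}$.

*Step 1: A large subspace controlled by its entries in $Z$.* We claim that the quadratic form $\|u_I\|_2^2-K^2\|u_Z\|_2^2$ is not positive definite on any subspace $E\subset U$ of dimension at least $n/4$.

Suppose that it is. Restriction to $I$ is then injective on $E$. Let $p:=\lfloor n/8\rfloor\ge n/9$, and require $p$ chosen entries in $I$ to vanish. This leaves a subspace of dimension at least $p$. An extreme point $u$ of its intersection with $\{\|u_I\|_\infty\le1\}$ has at least $p$ entries of modulus one in $I$. For this $u$, the left side of (7) is at least $p\mu+p(1-\mu)=p$. Hölder's inequality then gives

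$$\frac n9\le r+n^{1-q/2}\|u_Z\|_2^q\le r+n^{1-q/2}\Big(\frac{\sqrt{m+1}}K\Big)^q\le\frac n{100}+\frac n{16},$$

which is false. This proves the claim.

Diagonalizing the form, we obtain a subspace $E'\subset U$ of dimension greater than $3n/4$ on which $\|u_I\|_2\le K\|u_Z\|_2$. Restriction to $Z$ maps $E'$ injectively onto a subspace $F\subset\mathbb R^Z$ of codimension less than $n/4$.

*Step 2: Halving the support.* Set $b:=4\|v_Z\|_2/\sqrt n$. Minimize $\|z\|_1$ over $z\in v_Z+F$ subject to $|z_i|\le|v_i|+b$ for $i\in Z$, and take an extreme point $z$ of the set of minimizers.

Fewer than $n/4$ indices satisfy $0<|z_i|<|v_i|+b$. Otherwise, a nonzero vector of $F$ would be supported on them, and small moves in both directions along it would produce minimizers. At most $n/4$ indices attain the upper bound, since $\|z\|_1\le\|v_Z\|_1\le nb/4$. Therefore

$$\|z\|_0\le n/2,\qquad\|z\|_2\le5\|v_Z\|_2.$$

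Let $u\in E'$ satisfy $u_Z=z-v_Z$. The null vector $v+u$ coincides with $z$ on $Z$, and

$$\|u\|_2\le6(1+K)\|v_Z\|_2\le12\cdot16^{1/q}(m/r)^{1/2}\|v_Z\|_2.$$

*Step 3: Iteration.* Replace $v$ by $v+u$ and $Z$ by the support of $z$. Repeat until at most $100r$ indices remain. Round $j=0,1,\dots$ takes place only if $2^j\le m/(100r)$, and its correction is at most $5^j$ times the last displayed bound. These factors $5^j$ sum to at most $\frac54(m/(100r))^{5/2}$, and the result follows. ■

We can now treat the main case.

**Proposition 5.1** *There is an absolute constant $\eta>0$ such that, if $r\le\eta m$ and $m\le\eta N$, then $qm\ln(N/m)\le Cr$.*

**Proof.** We take $\eta$ as small as the argument requires. The constants $C$ do not depend on it. Note that $m\ge1/\eta$ is large.

*Step 1: Excluding concentrated null vectors.* Let $r_0$ be the surplus of $A$. Append to $A$ a matrix $G$ with $2r_0$ rows that satisfies the conclusion of Lemma 4.1 for $k=r_0$. The null space shrinks, so exactness is preserved. The surplus triples and the number of rows at most triples. It therefore suffices to prove the conclusion for the enlarged matrix, to which $A$, $m$, and $r=3r_0$ refer from now on.

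Split a null vector $v$ into its $r_0$ largest entries and at most $N/r_0$ further blocks of size at most $r_0$. Each further block has norm at most $\sqrt{r_0}\,v_{r_0}^*$. From $Gv=0$ we get

$$\|v\|_2\le\big(1+9^4(eN/r_0)^2\big)\frac N{r_0}\sqrt{r_0}\;v_{r_0}^*.$$

Set $R:=2^{1/q}N/r$. Since $N/r$ is large, this implies

$$\|v\|_2\le R^4\sqrt m\;v_{r/3}^*\qquad\text{for all }v\in\ker A.\tag{11}$$

*Step 2: A null vector with entries of two different sizes.* We use the packing argument of [10]. Let $k:=\lfloor m/4\rfloor\ge m/5$. By [10, Section 2], there is a family of at least $(N/(4k))^{k/2}\ge(N/m)^{m/10}$ sets of size $k$ whose pairwise intersections have fewer than $k/2$ elements.

Equip the range of $A$ with the quotient $\ell_1$-norm. The points $A\mathbf 1_J$, with $J$ in the family, lie in the ball of radius $k$. Put

$$\varepsilon:=4(m/N)^{1/10}\le1/4.$$

This ball contains at most $(1+2/\varepsilon)^m<(N/m)^{m/10}$ points at mutual distances greater than $\varepsilon k$. Hence there are distinct sets $J,J'$ in the family and a vector $z$ such that

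$$w:=\mathbf 1_J-\mathbf 1_{J'}-z\in\ker A,\qquad\|z\|_1\le\varepsilon k.$$

By taking a basic solution of the $\ell_1$-minimization, we may assume that $z$ is $m$-sparse.

Let $T$ be the symmetric difference of $J$ and $J'$, so that $k<t:=|T|\le m/2$. Choose a set $Y$ of $m$ indices, disjoint from $T$, such that $w$ is supported on $T\cup Y$. At most $k/2$ entries of $z$ exceed $1/2$ in modulus. Thus $|w_i|\ge1/2$ on a set $T_0\subset T$ with $|T_0|\ge m/10$.

We also have $\|w\|_1\le m$, so $w_{r/3}^*\le3m/r\le R$. Using (11), we obtain

$$\|w_Y\|_1\le\varepsilon m,\qquad\|w\|_2\le R^5\sqrt m.\tag{12}$$

*Step 3: Reducing the support.* The null vectors supported on $T\cup Y$ form a space of dimension at least $t$. Let $U$ be a $t$-dimensional subspace of it containing $w$. Let $P$ be a monomial of degree $d=m-t+1\ge m/2$ in the coordinates indexed by $T_0$, with all exponents at most $10$. Then $|P(w)|\ge2^{-m}$.

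Apply Lemma 5.2 with $\tau:=R^{-22}$. By (12) and $\varepsilon\ge1/R$, the resulting $v$ and $Z$ satisfy

$$\prod_{i\in Y\setminus Z}\max\{|v_i|,\tau\}\le C^m\varepsilon^d\,|P(v)|.\tag{13}$$

The set $I:=T\cup(Y\setminus Z)$ has $m+1$ elements. Lemma 5.3 provides a null vector $v'$ supported on a set $W\supset I$ with $|W|-2s\le101r$, such that

$$\|v-v'\|_2\le R^4\cdot4\tau\sqrt m\le R^{-17}\sqrt m.$$

In particular, $\sqrt m/2\le\|v'\|_2\le2\sqrt m$.

Let $M>0$ be the $s$-th largest modulus of an entry of $v'$. Set $b_i:=|v_i'|/M$ and $f_i:=|v_i-v_i'|/M$. Inequality (7) gives

$$\sum_{i\in W}|b_i^q-1|\le101r.\tag{14}$$

Since $s\ge m/4$, we have $M\le\|v'\|_2/\sqrt s\le4$. By (14), $b_{r/3}^*\le304^{1/q}\le R^9$. Applying (11) to $v'$ then gives $M\ge R^{-14}$, and hence

$$\|f\|_2\le R^{-3}\sqrt m.\tag{15}$$

*Step 4: Comparing the two sides of (13).* We have $|v_i|/M\le\max\{b_i,1\}(1+f_i)$ and $\ln\max\{b_i,1\}\le|b_i^q-1|/q$. By (14) and (15),

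$$\ln\frac{|P(v)|}{M^d}\le10\sum_{i\in T_0}\Big(\frac{|b_i^q-1|}q+f_i\Big)\le C\Big(\frac rq+m\Big).\tag{16}$$

Call $i\in Y\setminus Z$ *exceptional* if $b_i^q<1/2$ or $f_i>R^{-2}$. By (14) and (15), there are at most $202r+m/R^2\le203r$ exceptional indices. For these we use $\ln(\tau/M)\ge-23\ln R$.

For any other index in $Y\setminus Z$, we have $b_i\ge2^{-1/q}\ge1/R$, so $f_i\le b_i/2$. Therefore

$$\ln\frac{|v_i|}M\ge\ln b_i-\ln2\ge-\frac2q|b_i^q-1|-\ln2.$$

Summing over $Y\setminus Z$ gives

$$\sum_{i\in Y\setminus Z}\ln\frac{\max\{|v_i|,\tau\}}M\ge-C\Big(\frac rq+m+r\ln R\Big).\tag{17}$$

Since $|Y\setminus Z|=d$, inequalities (13), (16), and (17) imply

$$d\ln(1/\varepsilon)\le C\big(r/q+m+r\ln R\big).$$

Now $r\ln R\le r/q+r\ln(N/m)+m$. Substituting the value of $\varepsilon$ and using $d\ge m/2$, we arrive at

$$m\ln(N/m)\le C\big(r/q+m+r\ln(N/m)\big).$$

For $\eta$ small enough, the last two terms together contribute at most half of the left side. This proves the proposition. ■

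**Proof of Theorem 2.2(ii).** We first show that $qs\ln(eN/m)\le Cr$.

- If $m>\eta N$, this follows from Lemma 5.1.
- If $r>\eta m$, it follows from $m\ge2s$ and from (3) with $k=\lfloor s/2\rfloor\ge s/3$, for which $4k\le m$.
- In the remaining case, it follows from Proposition 5.1.

Finally, $s\ln(m/s)\le s\ln2+(m-2s)/2\le s+r$. Therefore

$$qs\ln(eN/s)\le2qs\ln(eN/m)+r\le Cr.\qquad■$$

## 6 Examples

The classical matrix that determines $s$-sparse vectors from $2s$ measurements is the Vandermonde matrix

$$V:=\big[\,j^k\,\big]_{0\le k<2s,\ 1\le j\le N}.$$

Its circuits are the divided differences. On a set $J$ of $2s+1$ nodes, their entries are $c_i=1/\prod_{j\in J\setminus\{i\}}(i-j)$.

Take first $s=2$ and $N=6$. Up to reflection and scaling, there are three circuits.

| Moduli of the circuit | Root of (4) |
|---|---|
| $(0,1,4,6,4,1)$ | $\approx0.387$ |
| $(1,0,10,20,15,4)$ | $\approx0.269$ |
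| $(2,5,0,10,10,3)$ | $\approx0.354$ |

By Theorem 2.1, $(\mathrm P_q)$ recovers every $2$-sparse vector from these four measurements if and only if

$$20^q+15^q<10^q+4^q+1.$$

In general, the critical exponent of $V$ is smaller than the optimal one of Corollary 2.3 by a factor of order $s$.

**Proposition 6.1** *If $s\ge2$ and $N/s$ exceeds a suitable absolute constant, then*

$$q_s(V)\asymp\frac1{s^2\ln(N/s)}.$$

**Proof.** Each product $\prod_{j\in J\setminus\{i\}}|i-j|$ lies between $(s!)^2$ and $N^{2s}$. Hence $\kappa\le(eN/s)^{2s}$, and Corollary 2.2 gives

$$q_s(V)\ge\frac{\ln(1+1/s)}{2s\ln(eN/s)}.$$

For the reverse bound, set $h:=\lfloor N/(2s+1)\rfloor$. Let $J$ consist of the near nodes $1,\dots,s$ and the far nodes $h(s+1),h(s+2),\dots,h(2s+1)$.

At a near node, the product is at most $s^{s-1}(3hs)^{s+1}$. At a far node, it is at least $(hs/2)^s\,h^s\,s!/2^s$. Each near entry of the circuit thus exceeds each far entry in modulus by a factor of at least

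$$\frac{h^{s-1}}{3^{s+1}(4e)^s}\ge h^{s/4},$$

provided that $h$ is large. Inequality (1) fails as soon as $s\,h^{qs/4}\ge s+1$. Hence $q_s(V)\le4/(s^2\ln h)$. ■
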